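\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Net}{\mathcal{B}}
\newcommand{\Layer}{\mathcal{T}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\tO}{\widetilde{O}}

\title{A Short Analysis of Variance-Aware Confidence Sets for\\ Linear Bandits and Linear Mixture MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two regret theorems of Zhang, Yang, Ji and Du (2021), for their algorithms and under their assumptions:
\begin{itemize}
\item In linear bandits with dimension $d$, $K$ rounds and unknown noise variances $\sigma_k^2$, VOFUL has regret $\tO(d^{1.5}\sqrt{\sum_k\sigma_k^2}+d^2)$.
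\item In linear mixture MDPs with $d$ base models and $K$ episodes, VARLin has regret $\tO(d\sqrt K+d^2)$, where the horizon enters only through logarithms.
\end{itemize}
These bounds imply the original ones and match those of Kim, Yang and Jun (2022). The simplification comes from one observation: a clipped potential dominates an ordinary quadratic one, once each sample is weighted by the inverse of its confidence width. This removes the convex potential lemma and the peeling of the regret from the analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Low noise should make sequential decisions easier. \citet{zhang2021improved} established two forms of this principle under linear function approximation. For linear bandits with unknown variances, their algorithm VOFUL has expected regret $\tO(d^{4.5}\sqrt{\sum_k\sigma_k^2}+d^5)$. For linear mixture Markov decision processes (MDPs) with horizon $H$, their algorithm VARLin has expected regret $\tO(d^{4.5}\sqrt K+d^9)$, with no polynomial factor in $H$.

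Both algorithms keep a parameter if its residuals have small correlation with a family of clipped linear functions. Clipping appears to rule out the usual elliptical potential argument, and the existing analyses spend most of their effort on a substitute. This leads us to ask:
\begin{center}
\textbf{Do both theorems follow from the ordinary elliptical potential argument?}
\end{center}

\subsection{Our Contributions}
We show that they do. Our contribution is the proof, since the rates are those that \citet{kim2022improved} obtained for slight variants of the two algorithms. Every lemma we use is proved here, including the concentration inequality.

\paragraph{Linear Bandits.} Theorem~\ref{thm:bandit} bounds the regret of VOFUL by $\tO(d^{1.5}\sqrt{\sum_k\sigma_k^2}+d^2)$. The regret argument uses one clipping level and one determinant.

\paragraph{Linear Mixture MDP.} Theorem~\ref{thm:mdp} bounds the regret of VARLin by $\tO(d\sqrt K+d^2)$. Concentration is used only to show that the confidence sets contain the true parameter.

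\subsection{Main Difficulties and Technical Innovations}
Write $x\mu$ for an inner product. For $\ell>0$, let $\clip(z,\ell)$ be the projection of $z$ onto $[-\ell,\ell]$, and put
\[
\psi_\ell(z)=\frac{\clip(z,\ell)}{\ell}=\frac{z}{\max\{\ell,|z|\}},
\qquad
\phi_\ell(z)=z\,\psi_\ell(z)=\frac{z^2}{\max\{\ell,|z|\}}.
\]

\paragraph{The Obstacle in Existing Analyses.} The confidence sets bound sums of the form $\sum_t\phi_\ell(x_t\mu)$, where $\mu$ is the error of a surviving parameter. Such a sum is not a quadratic form, because its denominators depend on $\mu$. \citet{zhang2021improved} treat it by a rearrangement argument and by volume estimates for convex bodies. \citet{kim2022improved} sort the rounds into dyadic classes twice, first by the current error and then by the largest later error, and count the members of each class.

\paragraph{Weighting by the Width.} We replace $|x_t\mu|$ in the denominator by the largest error still possible at time $t$. This number does not depend on $\mu$. The replacement can only decrease the sum, and it loses nothing at the largest error, which is the one we have to bound. The result is the following deterministic lemma. Steps $t=(k,h)$ come in batches $k$, and $t\prec k$ means that $t$ belongs to a batch before $k$.

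\begin{lemma}[Width Lemma]\label{lem:width}
Let $\gamma,\rho>0$. For each $t=(k,h)\in[K]\times[H]$, let $x_t\in[-1,1]^d$ and $\rho_t\ge\rho$, and define
\[
C_k=\Big\{\mu\in\mathbb R^d:\ \|\mu\|_2\le2,\ \sum_{t'\prec k}\phi_{\rho_{t'}}(x_{t'}\mu)\le\gamma\Big\},
\qquad w_t=\max_{\mu\in C_k}|x_t\mu|.
\]
Let $D\ge d\log_2\big(1+\frac{4KH}{\gamma\rho}\big)$. Then one can discard at most $D$ batches so that the remaining steps satisfy
\[
\sum_t\phi_{\rho_t}(w_t)\le2\gamma D.
\]
\end{lemma}
The proof is a single determinant computation, given in Appendix~\ref{app:width}.

\paragraph{Optimistic Values as a Supermartingale.} Along a trajectory of VARLin, the optimistic values form a supermartingale in $[0,1]$. Their expected total variance is therefore at most $1$ per episode, however wide the confidence sets are. This removes the feedback between the regret and the true variance. The higher moments in the definition of VARLin then cost only one scalar inequality.

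\section{Related Work}\label{sec:rel}

\paragraph{Linear Bandits.} The determinant argument is that of \citet{dani2008} and \citet{abbasi2011}; the latter also count determinant doublings. Weights inversely proportional to the uncertainty appear in the algorithms of \citet{he2022} and \citet{zhou2022}. Our weight has the same form as Zhou and Gu's, the inverse of the larger of a variance and a width, but it occurs only in the analysis. \citet{zhao2023} obtain the better rate $\tO(d\sqrt{\sum_k\sigma_k^2}+d)$ with a different, efficient algorithm, using layered elimination and a vector-valued Freedman inequality. \citet{pacchiano2024} and \citet{jia2024} treat general function classes; the former filters samples by the widths of nested confidence sets. Bounding future absolute errors by past ones, as we do in Section~\ref{sec:bandit}, is also the idea of the $\ell_1$ eluder argument of \citet{liu2022}.

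\paragraph{Horizon-Free RL.} \citet{zhou2022} and \citet{zhao2023} reach $\tO(d\sqrt K+d^2)$ for linear mixture MDPs with efficient algorithms, and the former prove an $\Omega(d\sqrt K)$ lower bound. \citet{wang2024} analyze optimistic maximum likelihood through an eluder dimension of Hellinger distances. These results concern other algorithms than VARLin. Our variance bound is a version of the total-variance arguments of \citet{lattimore2012}, \citet{azar2017} and \citet{zhang2021mvp}. Comparing the variance of a power with the variance of the variable itself is a known device; see \citet{chen2021}.

\paragraph{Comparison with \citet{kim2022improved}.} This is the closest work, and the simplest earlier analysis of these confidence sets that we know. Their second peeling index, the largest later error at a sample, is a precursor of our width. Using the width as a weight removes both levels of peeling and the counting lemma. For MDPs they retain the within-episode growth indicators of the original proof, and a martingale term for every moment. We need neither.

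\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.} Let $[n]=\{1,\dots,n\}$ and $\ell_j=2^{2-j}$, and let $\Ball_p(r)$ be the $p$-norm ball of radius $r$ in $\mathbb R^d$. We assume $K\ge4$, since otherwise the regret is $O(1)$. Both algorithms take a confidence parameter $0<\delta\le1/K$, for instance $\delta=1/K$. The notation $\tO$ hides powers of $\log(dHK/\delta)$. Maxima in the algorithms are assumed to be attained. If a confidence set is empty or undefined, the algorithm may act arbitrarily from then on.

The function $\phi_\ell$ is $2$-Lipschitz and increases with $|z|$. Checking the cases $|z|\le\ell$ and $|z|>\ell$ gives
\begin{equation}\label{eq:phi}
|\psi_\ell(z)|\le1,\qquad
\ell\,\psi_\ell(z)^2\le\phi_\ell(z)\le|z|\le\phi_\ell(z)+\min\big\{\ell,\sqrt{\ell\,\phi_\ell(z)}\big\}.
\end{equation}

\paragraph{Linear Bandits.} The unknown parameter is $\theta^*\in\Ball_2(1)$. In round $k\in[K]$ the learner sees a set $\mathcal A_k\subseteq\Ball_2(1)$, picks $x_k\in\mathcal A_k$, and observes $y_k=x_k\theta^*+\varepsilon_k\in[-1,1]$. Given the past and $x_k$, the noise has mean zero and variance $\sigma_k^2$. The sets and the variances may depend on the past. The regret is $\Reg^K=\sum_k(\max_{x\in\mathcal A_k}x\theta^*-x_k\theta^*)$.

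\paragraph{Linear Mixture MDP.} There are $K$ episodes of $H$ steps, each starting at $s_1$. The transition kernel is $P=\sum_{i=1}^d\theta_i^*P^i$ at every step, with known kernels $P^i$ and unknown $\theta^*\in\Ball_1(1)$. We write $P_{s,a}V$ for the mean of $V$ under $P(\cdot\mid s,a)$. The reward $r(s,a)\in[0,1]$ is known, and under every policy an episode collects total reward at most $1$ almost surely. Let $V_h^\pi(s)$ be the expected reward of policy $\pi$ from state $s$ at step $h$ onward, and let $V_h^*$ be that of a deterministic optimal policy $\pi^*$. If episode $k$ uses $\pi^k$, the regret is $\Reg^K=\sum_k(V_1^*(s_1)-V_1^{\pi^k}(s_1))$.

\section{Algorithm and Theory for Linear Bandits}\label{sec:bandit}

\begin{theorem}\label{thm:bandit}
Algorithm~\ref{alg:bandit} satisfies
\[
\E[\Reg^K]\le\tO\Big(d^{1.5}\,\E\sqrt{\textstyle\sum_{k=1}^K\sigma_k^2}+d^2\Big).
\]
\end{theorem}
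The expectation on the right matters only when the variances are random.

\subsection{Main Algorithm}
Algorithm~\ref{alg:bandit} is VOFUL \citep{zhang2021improved}, with each test divided by its clipping level.

\begin{algorithm}[ht]
\caption{VOFUL}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Set $\iota=16d\ln(dK/\delta)$ and $L=\lceil\log_2K\rceil$. Fix a $K^{-3}$-net $\Net$ of $\Ball_2(2)$ with $|\Net|\le(4K)^{3d}$.
\FOR{$k=1,\dots,K$}
\STATE Let $\Theta_k$ consist of the $\theta\in\Ball_2(1)$ such that, for all $j\in[L+1]$ and $\nu\in\Net$,
\begin{equation}\label{eq:test1}
\Big|\sum_{v<k}\psi_{\ell_j}(x_v\nu)(y_v-x_v\theta)\Big|
\le\sqrt{\iota\sum_{v<k}\psi_{\ell_j}(x_v\nu)^2(y_v-x_v\theta)^2}+\iota.
\end{equation}
\STATE Play an $x_k\in\mathcal A_k$ maximizing $\max_{\theta\in\Theta_k}x\theta$, and observe $y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The only probabilistic input is the following union bound, proved in Appendix~\ref{app:bandit}.

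\begin{lemma}\label{lem:cover1}
With probability $1-O(\delta)$, we have $\theta^*\in\Theta_k$ for all $k$, and $S:=\sum_{k}\varepsilon_k^2\le2\sum_k\sigma_k^2+\iota$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bandit}}
We work on the event of Lemma~\ref{lem:cover1}. Its complement contributes $O(K\delta)=O(1)$ to the expected regret.

We first bound the past errors, using only the finest level $\ell=\ell_{L+1}\le2/K$. Fix $\theta\in\Theta_k$, and put $\mu=\theta-\theta^*$ and $F=\sum_{v<k}|x_v\mu|$. Choose $\nu\in\Net$ within $K^{-3}$ of $\mu$, and write $c_v=\psi_\ell(x_v\nu)$. By \eqref{eq:phi},
\[
c_v\,x_v\mu\ge\phi_\ell(x_v\nu)-K^{-3}\ge|x_v\mu|-\ell-2K^{-3}.
\]
Sum over $v<k$, and apply \eqref{eq:test1} to $\theta^*$ and $\theta$, whose residuals are $\varepsilon_v$ and $\varepsilon_v-x_v\mu$:
\[
F-4\le\sum_{v<k}c_v\,x_v\mu
\le\sqrt{\iota S}+\sqrt{\iota\sum_{v<k}(\varepsilon_v-x_v\mu)^2}+2\iota
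\le2\sqrt{\iota S}+\sqrt{2\iota F}+2\iota.
\]
The last step uses the triangle inequality and $|x_v\mu|\le2$. Since $\sqrt{2\iota F}\le F/2+\iota$, we get
\begin{equation}\label{eq:l1}
\sum_{v<k}|x_v(\theta-\theta^*)|\le\gamma:=4\sqrt{\iota S}+6\iota+8
\qquad\text{for all $k$ and all $\theta\in\Theta_k$.}
\end{equation}

Now apply Lemma~\ref{lem:width} with this $\gamma$, $H=1$, $\rho_k=1/K$ and $D=d\log_2(1+K^2)$. The lemma is deterministic, so $\gamma$ may depend on the whole run. By \eqref{eq:phi} and \eqref{eq:l1}, $\Theta_k-\theta^*\subseteq C_k$. The regret of round $k$ is thus at most $\max_{\theta\in\Theta_k}x_k(\theta-\theta^*)\le w_k$. We use $w_k\le2$ in the discarded rounds and $w_k\le\phi_{1/K}(w_k)+1/K$ in the others. This gives
\[
\Reg^K\le2D+2\gamma D+1=O\Big(d\log K\,\Big(\sqrt{\iota\textstyle\sum_k\sigma_k^2}+\iota\Big)\Big),
\]
and the theorem follows because $\iota=\tO(d)$. \qed

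\section{Algorithm and Theory for Linear Mixture MDP}\label{sec:mdp}

\begin{theorem}\label{thm:mdp}
Algorithm~\ref{alg:mdp} satisfies $\E[\Reg^K]\le\tO(d\sqrt K+d^2)$.
\end{theorem}

\subsection{Main Algorithm}
Algorithm~\ref{alg:mdp} is VARLin \citep{zhang2021improved}, normalized in the same way. Put $T=KH$. For a step $t=(k,h)$ and an integer $m\ge0$, its target, features and variance estimate are
\[
Y_t=V_{h+1}^k(s_{h+1}^k),\qquad
x_t^m=\Big(P^i_{s_h^k,a_h^k}(V_{h+1}^k)^{2^m}\Big)_{i\in[d]},\qquad
\eta_t^m=\max_{\theta\in\Theta_k}\big\{x_t^{m+1}\theta-(x_t^m\theta)^2\big\}.
\]

\begin{algorithm}[ht]
\caption{VARLin}\label{alg:mdp}
\begin{algorithmic}[1]
\STATE Set $\iota=16d\ln(dT/\delta)$, $L_0=\lceil\log_2T\rceil$ and $L_1=\lceil5\log_2T+3\rceil$. Fix a $T^{-3}$-net $\Net$ of $\Ball_1(2)$ in the $1$-norm, with $|\Net|\le(4T)^{3d}$.
\FOR{$k=1,\dots,K$}
\STATE Form the layers $\Layer_k^{m,i}=\{t\prec k:\ell_{i+1}<\eta_t^m\le\ell_i\}$ for $i\in[L_1]$, and the bottom layer $\Layer_k^{m,L_1+1}=\{t\prec k:\eta_t^m\le\ell_{L_1+1}\}$.
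\STATE Let $\Theta_k$ consist of the $\theta\in\Ball_1(1)$ such that, for all $0\le m\le L_0$, $i\in[L_1+1]$, $j\in[L_1]$ and $\nu\in\Net$,
\begin{equation}\label{eq:test2}
\Big|\sum_{t\in\Layer_k^{m,i}}\psi_{\ell_j}(x_t^m\nu)\big(Y_t^{2^m}-x_t^m\theta\big)\Big|
\le4\sqrt{\iota\sum_{t\in\Layer_k^{m,i}}\psi_{\ell_j}(x_t^m\nu)^2\,\eta_t^m}+4\iota.
\end{equation}
\STATE Starting from $V_{H+1}^k=0$, compute for $h=H,\dots,1$
\[
Q_h^k(s,a)=\min\Big\{1,\ r(s,a)+\max_{\theta\in\Theta_k}\sum_{i}\theta_iP^i_{s,a}V_{h+1}^k\Big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).
\]
\STATE Run the policy $\pi^k$ that is greedy for $Q^k$, and observe $s_1^k,a_1^k,\dots,s_{H+1}^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In three places we read the original pseudo-code as its own analysis requires. The printed net sizes $(4/K)^{3d}$ and $(4/T)^{3d}$ mean $(4K)^{3d}$ and $(4T)^{3d}$. The set $\Theta_k$ uses all episodes before $k$. The bottom layer is tested like the others.
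\end{remark}

Call episode $k$ \emph{valid} if $\theta^*\in\Theta_1\cap\dots\cap\Theta_k$. Validity is determined before the episode starts, and the valid episodes form an initial segment of $[K]$. Let $\E_t$ and $\Var_t$ condition on the history up to $(s_h^k,a_h^k)$. In a valid episode, backward induction gives $0\le V_h^k\le1$. Hence
\begin{equation}\label{eq:valid}
x_t^m\in[0,1]^d,\qquad x_t^m\theta^*=\E_t\big[Y_t^{2^m}\big],\qquad \Var_t\big(Y_t^{2^m}\big)\le\eta_t^m\le1.
\end{equation}
A union bound, given in Appendix~\ref{app:mdp}, yields the next lemma.

\begin{lemma}\label{lem:cover2}
With probability $1-O(\delta)$, all episodes are valid.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:mdp}}
For a step $t$ of a valid episode $k$, let $b_t^m=\max_{\theta\in\Theta_k}|x_t^m(\theta-\theta^*)|\le2$, and put $B_k=\min\{1,\sum_hb_{k,h}^0\}$.

\paragraph{Step 1: One Episode.} We claim that, given the history before a valid episode $k$,
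\begin{equation}\label{eq:episode}
\E\sum_h\Var_{k,h}(Y_{k,h})\le1
\qquad\text{and}\qquad
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le2\,\E B_k.
\end{equation}
Let $M_h=1-V_h^k(s_h^k)\in[0,1]$ and $t=(k,h)$. Since $r\ge0$ and $\theta^*\in\Theta_k$, we have $V_h^k(s_h^k)\ge\E_tY_t$, that is, $\E_tM_{h+1}\ge M_h$. Therefore $\Var_t(Y_t)=\Var_t(M_{h+1})\le\E_t[M_{h+1}^2]-M_h^2$. Taking expectations and telescoping proves the first claim.

Along a trajectory $(s_h,a_h)$ of $\pi^*$ we have $V_h^*(s_h)\le1$ almost surely. Backward induction then gives $V_h^k(s_h)\ge\min\{1,r(s_h,a_h)+P_{s_h,a_h}V_{h+1}^*\}=V_h^*(s_h)$ almost surely. So it suffices to bound $\Delta_1$, where $\Delta_h=(V_h^k-V_h^{\pi^k})(s_h^k)$. The definition of $Q_h^k$ gives
\[
\Delta_h\le b_t^0+\E_t\Delta_{h+1},\qquad\Delta_h\le1,\qquad\Delta_{H+1}=0.
\]
Let $\tau$ be the first $h$ with $b_{k,1}^0+\dots+b_{k,h}^0>1$, or $H+1$ if there is none. This is a stopping time, because $b_{k,h}^0$ is determined before $s_{h+1}^k$ is drawn. Optional stopping gives $\Delta_1\le\E[\sum_{h<\tau}b_{k,h}^0+\Delta_\tau]$. The sum is at most $B_k$, and $\Delta_\tau\le\mathbf 1\{\tau\le H\}\le B_k$. This proves \eqref{eq:episode}.

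\paragraph{Step 2: Past Errors.} Steps 2 and 3 are deterministic and involve only the valid episodes. If $\eta_t^m$ falls in layer $i$, set $\rho_t^m=\ell_{\min\{i,L_1\}}$. Since $T^{-6}\le\ell_{L_1}\le1/T$,
\begin{equation}\label{eq:rho}
\max\{\eta_t^m,T^{-6}\}\le\rho_t^m\le2\eta_t^m+1/T.
\end{equation}
Fix $m\le L_0$, a valid $k$, and $\theta\in\Theta_k$. Put $\mu=\theta-\theta^*$, and choose $\nu\in\Net$ within $T^{-3}$ of $\mu$. In the layer $\Layer_k^{m,i}$ we use only the test at level $\ell=\ell_{\min\{i,L_1\}}$. Write $c_t=\psi_\ell(x_t^m\nu)$ and $F=\sum_t\phi_\ell(x_t^m\nu)$, with sums over this layer. By \eqref{eq:phi} and \eqref{eq:rho}, $\sum_tc_t^2\eta_t^m\le F$. Applying \eqref{eq:test2} to $\theta^*$ and $\theta$ gives
\[
F-1\le\sum_tc_t\,x_t^m\mu\le8\sqrt{\iota F}+8\iota\le F/2+40\iota.
\]
Thus $F\le80\iota+2$. Replacing $\nu$ by $\mu$ changes $F$ by at most $2T^{-2}$. Adding up the layers, we obtain
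\begin{equation}\label{eq:energy}
\sum_{t\prec k}\phi_{\rho_t^m}\big(x_t^m(\theta-\theta^*)\big)\le\gamma:=81(L_1+1)\iota.
\end{equation}

\paragraph{Step 3: The Sum of the Widths.} Put $D=d\log_2(1+T^7)$ and $\Gamma=2\gamma D$. For each $m\le L_0$, apply Lemma~\ref{lem:width} to $(x_t^m,\rho_t^m)$, with the valid episodes as batches. By \eqref{eq:energy}, $b_t^m$ is at most the width $w_t$ of that lemma. At most $(L_0+1)D$ episodes are discarded in total. Let $G$ be the set of steps in the other valid episodes, and define
\[
R_m=\sum_{t\in G}b_t^m,\qquad Z=\max_{0\le m\le L_0+1}2^{-m}R_m,\qquad W=\sum_{k\text{ valid}}\sum_h\Var_{k,h}(Y_{k,h}).
\]
The lemma gives $\sum_{t\in G}\phi_{\rho_t^m}(b_t^m)\le\Gamma$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Rm}
R_m\le\Gamma+\sqrt{\Gamma\textstyle\sum_{t\in G}\rho_t^m}\qquad(0\le m\le L_0).
\end{equation}
Next, compare $\theta$ with $\theta^*$ in the definition of $\eta_t^m$. Since $|x_t^m\theta|\le1$ on $\Ball_1(1)$, and $y\mapsto y^{2^m}$ is $2^m$-Lipschitz on $[0,1]$,
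\[
\eta_t^m\le\Var_t\big(Y_t^{2^m}\big)+b_t^{m+1}+2b_t^m\le4^m\Var_t(Y_t)+b_t^{m+1}+2b_t^m.
\]
With \eqref{eq:rho}, this yields
\[
\sum_{t\in G}\rho_t^m\le2\cdot4^mW+2R_{m+1}+4R_m+1\le4^m(2W+1+8Z).
\]
Insert this into \eqref{eq:Rm}, divide by $2^m$, and take the maximum over $m$. The remaining index $m=L_0+1$ is covered because $2^{-m}R_m\le2T/2^{L_0+1}\le1\le\Gamma$. We obtain
\[
Z\le\Gamma+\sqrt{\Gamma(2W+1)}+\sqrt{8\Gamma Z}\le5\Gamma+\sqrt{\Gamma(2W+1)}+Z/2.
\]
Since $R_0\le Z$, and $B_k\le1$ in the discarded episodes,
\begin{equation}\label{eq:sumB}
\sum_{k\text{ valid}}B_k\le(L_0+1)D+10\Gamma+2\sqrt{\Gamma(2W+1)}.
\end{equation}

\paragraph{Step 4: Taking Expectations.} Validity is determined before each episode, so we may sum \eqref{eq:episode} over the valid episodes. This gives $\E W\le K$. Together with Lemma~\ref{lem:cover2}, \eqref{eq:sumB} and Jensen's inequality, it also gives
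\[
\E[\Reg^K]\le O(K\delta)+2\,\E\sum_{k\text{ valid}}B_k\le O(1)+2(L_0+1)D+20\Gamma+4\sqrt{\Gamma(2K+1)}.
\]
The theorem follows because $\Gamma=O(d\iota\log^2T)=\tO(d^2)$. \qed

\section{Discussions}\label{sec:disc}

\citet{zhang2021improved} conjectured that their $\tO(d^4)$ bound on the clipped potential can be lowered to $\tO(d)$. Our proofs do not need this, but it follows from Lemma~\ref{lem:width}. For $x_k,\mu_k\in\Ball_2(1)$ and $\ell\in(0,1]$,
\[
\sum_{k=1}^K\frac{\clip(x_k\mu_k,\ell)^2}{\ell^2+\sum_{v<k}\clip(x_v\mu_k,\ell)\,x_v\mu_k}=O\big(d\log^2(K/\ell)\big).
\]
Indeed, the $k$-th term is at most $\min\{1,\phi_\ell(x_k\mu_k)/F_k\}$, where $F_k=\ell+\sum_{v<k}\phi_\ell(x_v\mu_k)\in[\ell,K]$. By the lemma, the terms with $F_k\in(\gamma/2,\gamma]$ sum to at most $5d\log_2(1+4K/\ell^2)$, and $O(\log(K/\ell))$ values of $\gamma$ cover all terms.

Two limitations remain. We have not changed the algorithms, so they still use exponentially many tests. Also, the leading term of Theorem~\ref{thm:bandit} is a factor $\sqrt d$ above the rate of \citet{zhao2023}, and we do not know whether VOFUL itself attains that rate.

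\appendix

\section{Technical Lemmas}\label{app:tech}

The following bounds are standard. They come from the exponential method of \citet{freedman1975} and an elementary inequality used by \citet{cesa2007}. We prove them with the constants that the algorithms need.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le2$, and let $a\ge1$. Put $\Sigma_1=\sum_iX_i^2$ and $\Sigma_2=\sum_i\E[X_i^2\mid\mathcal F_{i-1}]$. For either choice $\Sigma=\Sigma_1$ or $\Sigma=\Sigma_2$,
\[
\Pr\Big[\Big|\sum_iX_i\Big|>2\sqrt{a\Sigma}+4a\Big]\le2ne^{-a}.
\]
Moreover, $\Pr[\Sigma_1>2\Sigma_2+4a]\le e^{-a}$.
\end{lemma}

\begin{proof}
For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^z\le1+z+z^2$. By successive conditioning, these give $\E\exp(\lambda\sum_iX_i-\lambda^2\Sigma)\le1$ for $|\lambda|\le1/4$, with $\Sigma=\Sigma_1$ and $\Sigma=\Sigma_2$ respectively. Apply Markov's inequality with $\lambda=\pm1/q$ for $q=4,\dots,n+3$. Outside an event of probability $2ne^{-a}$, we get $|\sum_iX_i|\le\Sigma/q+aq$ for all these $q$. Now take $q=\max\{4,\lceil\sqrt{\Sigma/a}\,\rceil\}$, which is in range because $\Sigma\le4n$.

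For the last claim, $e^z\le1+2z$ on $[0,1]$ gives $\E\exp(\Sigma_1/4-\Sigma_2/2)\le1$, and Markov's inequality applies again.
\end{proof}

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

Define
\[
z_t=\frac{x_t}{\sqrt{\max\{\rho_t,w_t\}}},\qquad
U_k=\frac\gamma4I+\sum_{t\prec k}z_tz_t^\top,\qquad
u_k=\sum_hz_{k,h}^\top U_k^{-1}z_{k,h}.
\]
The sets $C_k$ decrease with $k$. So for $\mu\in C_k$ and $t\prec k$ we have $|x_t\mu|\le w_t$, and hence $(z_t\mu)^2\le\phi_{\rho_t}(x_t\mu)$. It follows that $\mu^\top U_k\mu\le2\gamma$ on $C_k$. For a step $t$ of batch $k$, the Cauchy--Schwarz inequality now gives
\[
\phi_{\rho_t}(w_t)=\max_{\mu\in C_k}(z_t\mu)^2\le2\gamma\,z_t^\top U_k^{-1}z_t.
\]
Thus batch $k$ contributes at most $2\gamma u_k$.

Since $\det(I+N)\ge1+\operatorname{tr}N$ for positive semidefinite $N$, we have $\det U_{k+1}\ge(1+u_k)\det U_k$. Also $\det U_{K+1}\le(\operatorname{tr}U_{K+1}/d)^d\le(\gamma/4+KH/\rho)^d$. Therefore
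\[
\sum_k\min\{1,u_k\}\le\sum_k\log_2(1+u_k)\le\log_2\frac{\det U_{K+1}}{\det U_1}\le D.
\]
Discard the batches with $u_k>1$. There are at most $D$ of them, and the other $u_k$ sum to at most $D$. \qed

\section{Missing Proofs in Section~\ref{sec:bandit}}\label{app:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:cover1}]
Fix $k,j,\nu$, and apply Lemma~\ref{lem:conc} to $X_v=\psi_{\ell_j}(x_v\nu)\varepsilon_v$ for $v<k$, with $\Sigma=\Sigma_1$ and $a=\iota/4$. The resulting inequality is exactly \eqref{eq:test1} for $\theta^*$. It fails with probability at most $2K(\delta/K)^{4d}$. Since $\delta\le1/K\le1/4$, the total over all tests is at most
\[
K(L+1)(4K)^{3d}\cdot2K(\delta/K)^{4d}=2K^2(L+1)(64\delta^4/K)^d\le128K(L+1)\delta^4=O(\delta).
\]
The bound on $S$ is the last claim of Lemma~\ref{lem:conc}, with $X_k=\varepsilon_k$ and $a=\iota/4$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:mdp}}\label{app:mdp}

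\begin{proof}[Proof of Lemma~\ref{lem:cover2}]
Fix $k,m,i,j,\nu$. For $t\prec k$, let $X_t=\psi_{\ell_j}(x_t^m\nu)(Y_t^{2^m}-x_t^m\theta^*)$ if $t$ lies in a valid episode and in $\Layer_k^{m,i}$, and let $X_t=0$ otherwise. Both conditions are determined before the transition at step $t$. By \eqref{eq:valid}, the $X_t$ are martingale differences bounded by $1$, and each retained term has conditional variance at most $\psi_{\ell_j}(x_t^m\nu)^2\eta_t^m$.

If $k$ is the first invalid episode, then $\theta^*$ violates \eqref{eq:test2} for some $m,i,j,\nu$. The corresponding sequence then satisfies $|\sum_tX_t|>2\sqrt{\iota\Sigma_2}+4\iota$. By Lemma~\ref{lem:conc} with $a=\iota$, the probability that this happens for any choice of indices is at most
\[
K(L_0+1)(L_1+1)L_1(4T)^{3d}\cdot2T(\delta/T)^{16d}=O(\delta).\qedhere
\]
\end{proof}

\end{document}
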